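# On the Number of Actuators That Guarantee Flight Equilibria of Convex Bodies in Newtonian Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle can be stabilized about a trim condition only if one exists. Pucci derived this existence from shape symmetries and stall, for the force balance in a vertical plane. This paper determines how far a guarantee based on shape extends when symmetry is replaced by convexity, and when the moment balance and the third dimension are included. The actuators are described by a body-fixed closed convex cone of forces and moments, without saturation. If this cone contains a hyperplane, then every convex body obeying a steady local aerodynamic law has a nonrotating trim in every flight condition. In Newtonian flow no other cone has this property. The guarantee therefore takes exactly two reversible actuators in the plane and five in space. In particular, a tetrahedron in Newtonian flow, with reversible thrust and full moment authority, can lack a trim throughout any prescribed compact set of descending flight conditions.

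## I. Introduction

Controllers for large flight envelopes usually steer the vehicle toward an orientation at which its actuators can balance the external loads. These loads change as the vehicle turns, so such an orientation need not exist. It is then useful to know which features of the shape and of the actuation ensure its existence, before any aerodynamic coefficient is measured.

A rigid vehicle of mass $m$ and inertia $J$ obeys

$$
m\dot v=mg+R(F_a+F_c),\qquad J\dot\Omega+\Omega\times J\Omega=M_a+M_c. \tag{1}
$$

Here $v$ is its velocity, $R$ its orientation, $\Omega$ its angular velocity, and $g$ the gravity vector. The aerodynamic loads $(F_a,M_a)$ and the control loads $(F_c,M_c)$ are written in body axes. A *trim* balances both equations at the reference velocity and acceleration, with $\Omega=\dot\Omega=0$.

Trims of a given aircraft are commonly computed numerically [4]. Analytical results cover particular models, such as axisymmetric vehicles [3] and gliding plates [5]. Actuation conditions for multirotor hover, where the aerodynamics of the body plays no role, are studied in [6].

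The closest work is that of Pucci [1], [2], who treats the planar force balance with continuous aerodynamic coefficients. By Theorem 1 of [1], a symmetric profile with reversible axial thrust always has two equilibrium orientations, and a bisymmetric profile always has one with nonnegative thrust. Theorem 2 of [1] allows any thrust direction on a symmetric profile, subject to a stall inequality. Lemma 1 of [1] gives passive coefficients with no equilibrium, but does not derive them from a shape. Moments and three-dimensional flight are left for future work there.

This paper addresses both extensions for convex bodies. In Newtonian flow, we find for *every* closed convex actuation cone the exact set of flight conditions in which all convex bodies can be trimmed. The positive results have short proofs. The main contribution is the matching lower bound, obtained from simplices and parallelepipeds. It shows that the usual actuation, a thrust plus full moment authority, suffices in the plane if the thrust is reversible, but is one actuator short in space. The same examples show, with actual shapes, that the theorems of [1] cannot be strengthened in several natural ways. We know of no earlier criterion of this kind.

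Section II describes the model and Section III formulates the question. Section IV states and discusses the results, and Section V concludes. All proofs are in the Appendix.

## II. Background

### A. Notation

- The dimension is $d\in\{2,3\}$. For $d=2$, the body is the section of an infinite wing and quantities are per unit span. The plane is then embedded in $\mathbb R^3$, with moments and angular velocities normal to it.
- The body frame has its origin at the center of mass and orthonormal axes $e_1,\dots,e_d$. Subscripts on vectors denote components in this frame.
- We write $s_+=\max(s,0)$ and $s_+^k=(s_+)^k$.
- A *wrench* is a pair $(F,M)$ of a force and a moment about the origin. It is a *pure moment* if $F=0$. Wrenches form a space of dimension $N=3$ for $d=2$, and $N=6$ for $d=3$. A *hyperplane* is a linear subspace of dimension $N-1$.
- A *twist* $\xi=(\nu,\omega)$ is identified with the rigid velocity field $\xi(x)=\nu+\omega\times x$. It acts on wrenches by $\langle\xi,(F,M)\rangle=\nu\cdot F+\omega\cdot M$. In particular, $\langle\xi,(F,x\times F)\rangle=\xi(x)\cdot F$.

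### B. Aerodynamic forces and moments

Let $\rho$ be the air density and $v_a\ne0$ the velocity relative to the air. The direction of $v_a$ in body axes is $u=R^Tv_a/|v_a|$.

**Assumption 1 (Convexity).** The body $B\subset\mathbb R^d$ is compact and convex, and its center of mass is an interior point.

**Assumption 2 (Local law).** There are continuous functions $P,Q:[-1,1]\to\mathbb R$ such that $(F_a,M_a)=-\rho|v_a|^2D(u)$, where

$$
D(u)=\int_{\partial B}\big(f(u,n),\;x\times f(u,n)\big)\,dS,\qquad f(u,n)=P(u\cdot n)\,n+Q(u\cdot n)\,u, \tag{2}
$$

and $n$ is the outward unit normal at $x$.

We write $D_F$ for the force part of $D$. Assumption 2 is the setting of localized interaction theory [7]. It includes the surface inclination methods of hypersonics [8] and free-molecular flow over a uniform surface [9]. The functions $P,Q$ may depend on the airspeed. An important family is

$$
P(s)=p\,s_+^2,\qquad Q(s)=q\,s_+,\qquad p>0,\quad q\ge0. \tag{3}
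$$

*Newtonian flow* is the case $(p,q)=(1,0)$. The case $p=2(1-q)$ describes a fast rarefied flow in which a fraction $q$ of the particles is absorbed and the rest is reflected specularly. Every law (3) has positive drag, that is, $u\cdot D_F(u)>0$.

### C. Actuation

**Assumption 3 (Actuation cone).** The available wrenches $(F_c,M_c)$ form a closed convex cone $W$, fixed in body axes.

A *reversible* actuator produces all real multiples of a fixed wrench, and a *one-sided* actuator produces its nonnegative multiples. Finitely many actuators generate a cone satisfying Assumption 3, whatever the coupling between forces and moments. A thruster with reversible thrust and full moment authority amounts to two reversible actuators in the plane and four in space.

## III. Problem statement

Fix $m$, $\rho$ and $g\neq0$. A *flight condition* is a pair $(v_a,a_r)$, made of a nonzero reference air velocity and a reference acceleration. It is *descending* if

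$$
(g-a_r)\cdot v_a>0.
$$

In still air, this means that the reference motion loses mechanical energy.

By (1), the control wrench required at the orientation $R$ is $\rho|v_a|^2\Phi(R)$, where

$$
\Phi(R)=D(u)-(\ell,0),\qquad \ell=\frac{mR^T(g-a_r)}{\rho|v_a|^2}. \tag{4}
$$

The numbers $|\ell|$ and $u\cdot\ell$ do not depend on $R$. The flight condition is descending exactly when $u\cdot\ell>0$.

**Definition 1.** An *equilibrium orientation* is a rotation $R\in SO(d)$ such that $\Phi(R)\in W$.

For constant reference and wind velocities, these are the nonrotating steady solutions of (1). For $d=2$, with reversible thrust and full moment authority, they are the equilibrium orientations of [1] at a given time.

The problem is to find, for each cone $W$, the flight conditions in which every convex body has an equilibrium orientation.

## IV. Existence and nonexistence of equilibrium orientations

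A uniform pressure exerts no net wrench on a closed surface. This classical fact can take over the role that symmetry plays in the intermediate value argument of [1].

**Theorem 1.** *Let Assumptions 1–3 hold. If $W$ contains a hyperplane, then there are at least two equilibrium orientations in every flight condition.*

Under a local law, a convex profile with reversible thrust and full moment authority therefore needs neither symmetry nor stall, whatever the thrust direction. In fact, any two independent reversible actuators trim it, moment included.

In space, Theorem 1 asks for five reversible actuators. This looks wasteful, since the orientation supplies three further unknowns for the six balance equations. Four are indeed enough when the vehicle does not descend.

**Lemma 1.** *Let $D$ be continuous, with $u\cdot D_F(u)>0$ for all unit $u$. If $W$ contains all pure moments and a wrench with nonzero force, then an equilibrium orientation exists in every flight condition that is not descending.*

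The next theorem shows that, without a hyperplane, no descending condition can be added to Lemma 1. A single shape even excludes a whole envelope at once.

**Theorem 2.** *Consider Newtonian flow. Suppose that $W$ contains all pure moments but no hyperplane. For every compact set $\mathcal C$ of descending flight conditions, there is a homogeneous isosceles triangle ($d=2$), or a homogeneous tetrahedron with two mirror planes ($d=3$), that has no equilibrium orientation in any condition of $\mathcal C$.*

For example, $\mathcal C$ may consist of all steady descents in still air with a slope of at least $1^\circ$ and a speed between two arbitrary positive bounds.

For a planar one-sided thruster, the triangle can be chosen with its axis along the thrust. Hence Theorem 1(i) of [1] cannot be strengthened to give nonnegative thrust, even for convex profiles.

The shapes used for Theorem 2 are thin, but failure already occurs at moderate proportions.

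**Proposition 1.** *Consider Newtonian flow past the tetrahedron whose vertices are, up to translation, $r(0,0,\pm1)$ and $r(1,\pm\frac1{10},0)$, with $r>0$. Suppose that all available forces lie in the half-plane $\{F_2=0,\ F_1\le0\}$. Then there is no equilibrium orientation for a steady vertical descent in still air at any speed $V$ with*

$$
\frac{10}{3}\sqrt{\frac{m|g|}{\rho r^2}}\;\le\; V\;\le\;10\sqrt{\frac{m|g|}{\rho r^2}}.
$$

This includes a reversible thruster along $e_3$ with full moment authority. The motion of this vehicle in its mirror plane $x_2=0$ is an instance of the longitudinal model of [1]. Its coefficients are continuous and symmetric, and its drag is smaller for $u=-e_1$ than for $u=e_1$. Thus all hypotheses of Theorem 2 of [1] hold except the stall inequality, and the conclusion fails. In Newtonian flow, that inequality can be dropped for infinite convex wings, by Theorem 1. It cannot be dropped for the longitudinal dynamics of finite convex bodies.

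The remaining cones lack some pure moment. For them, climbing does not help.

**Theorem 3.** *Consider Newtonian flow. Suppose that $W$ contains no hyperplane and does not contain all pure moments. For every compact set $\mathcal C$ of flight conditions, there is a parallelogram ($d=2$) or a parallelepiped ($d=3$), satisfying Assumption 1, that has no equilibrium orientation in any condition of $\mathcal C$.*

The center of mass in Theorem 3 need not be the geometric center. Together, these results solve the problem of Section III in Newtonian flow.

**Corollary 1.** *In Newtonian flow, for $d\in\{2,3\}$, the flight conditions in which every convex body has an equilibrium orientation are as follows.*

| Closed convex cone $W$ | Guaranteed flight conditions |
|---|---|
| Contains a hyperplane | All |
| Contains no hyperplane, but contains all pure moments and a wrench with nonzero force | Exactly those that are not descending |
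| Any other | None |

*The least number of reversible actuators that guarantees all flight conditions is $2$ in the plane and $5$ in space. For one-sided actuators, the numbers are $3$ and $6$.*

One might attribute the failure of four actuators to slenderness, or to the absence of friction in Newtonian flow. The last theorem shows that neither is needed.

**Theorem 4.** *Let $d=3$, let $W$ consist of all wrenches whose force is parallel to $e_3$, and consider any law (3). Every ball centered at the origin is a Hausdorff limit of convex bodies that have no equilibrium orientation for steady vertical descent in still air at the terminal speed of the ball.*

The ball itself has an equilibrium orientation in every flight condition, because its aerodynamic force does not change as it turns. Approximate symmetry thus gives no guarantee in space, however good the approximation.

**Remark.** The wrench (2) is the integral of a continuous function against a support measure of $B$. These measures depend weakly continuously on $B$ [10, Sec. 4.2]. Hence $D$ depends continuously on $B$, uniformly in $u$. Since $W$ is closed and $SO(d)$ is compact, all the counterexamples survive small changes of the convex shape and of the flight conditions. In particular, they can be replaced by smooth, strictly convex bodies.

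## V. Conclusions

In Newtonian flow, convexity guarantees a trim in every flight condition exactly when the actuation cone contains a hyperplane. In the worst case, the freedom to turn the body replaces only one actuator, both in the plane and in space.

The lower bounds concern guarantees over all convex shapes, and a particular vehicle may need fewer actuators. They also apply to any wider class of aerodynamic models that includes Newtonian flow. Theorem 1, in contrast, relies on a local law, so it does not cover the low-speed flows allowed in [1]. Saturation, flow-dependent actuation and spinning steady motions have not been treated.

## Appendix

We begin with facts shared by the proofs. Write $\Phi_F$ for the force part of $\Phi$, and $\Phi_1,\Phi_2$ for its first two components. The dual cone of $W$ is

$$
W^*=\{\xi:\ \langle\xi,w\rangle\ge0\ \text{ for all } w\in W\}.
$$

Since $W$ is closed and convex, $W^{**}=W$. This has two consequences.

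- **(D1)** If $W$ contains no hyperplane, then $W^*$ contains two independent twists. Indeed, $W^*\subset\mathbb R\xi$ would give $W\supset\xi^\perp$.
- **(D2)** $W$ contains all pure moments if and only if every twist in $W^*$ has $\omega=0$.

In Newtonian flow, a flat face with area $A$, outward normal $n$ and centroid $x$ contributes to $D(u)$ the wrench

$$
A\,(u\cdot n)_+^2\,(n,\;x\times n). \tag{5}
$$

We call $An$ the *area vector* of the face.

### Proof of Theorem 1

Rotational invariance gives $\int_{S^{d-1}}f(u,n)\,du=kn$, where

$$
k=\int_{S^{d-1}}\big[P(u\cdot n)+(u\cdot n)\,Q(u\cdot n)\big]\,du
$$

does not depend on $n$. By Fubini's theorem and the divergence theorem,

$$
\int_{S^{d-1}}D(u)\,du=k\int_{\partial B}(n,\;x\times n)\,dS=0.
$$

When $R$ is uniformly distributed on $SO(d)$, the vector $u$ is uniform on the sphere and $\ell$ has mean zero. So $\Phi$ has mean zero.

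Let $\xi^\perp\subset W$ with $\xi\ne0$. The continuous function $R\mapsto\langle\xi,\Phi(R)\rangle$ has mean zero, so it vanishes identically or takes both signs. Since $SO(d)$ stays connected when a point is removed, the function has at least two zeros. At each of them, $\Phi(R)\in\xi^\perp\subset W$. ∎

### Proof of Lemma 1

Since $u\cdot\ell\le0$, we have $u\cdot\Phi_F(R)>0$ for all $R$. Normalized linear interpolation shows that the map $\Phi_F/|\Phi_F|:SO(d)\to S^{d-1}$ is homotopic to $R\mapsto u$.

The latter map is not null-homotopic. For $d=2$, it has degree $\pm1$. For $d=3$, its composition with the covering $S^3\to SO(3)$ is a Hopf fibration, which generates $\pi_3(S^2)=\mathbb Z$ [11, Sec. 4.2].

A map to a sphere that omits a point is null-homotopic. Hence $\Phi_F$ takes every direction, including that of an available force. All pure moments are available, so $\Phi(R)\in W$ at that orientation. ∎

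### Proof of Theorem 2

**The cone.** By (D1) and (D2), $W^*$ contains twists $(\nu_\pm,0)$ with independent unit vectors $\nu_\pm$. Choose $e_1$ along $-(\nu_++\nu_-)$ and $e_2$ along $\nu_+-\nu_-$. Then $\nu_\pm$ are positive multiples of $-e_1\pm\eta e_2$ for some $\eta>0$. Every equilibrium orientation therefore satisfies

$$
\Phi_1+\eta|\Phi_2|\le0. \tag{6}
$$

For a one-sided thruster, we can take $\nu_\pm$ at $45^\circ$ on either side of the thrust, which then points along $-e_1$.

By compactness of $\mathcal C$, there are $a_0,\Lambda>0$ such that, in all its conditions and at all orientations,

$$
u\cdot\ell\ge a_0,\qquad|\ell|\le\Lambda. \tag{7}
$$

**The shape.** Let $0<\varepsilon<1$. For $d=3$, put $h=a_0/(2\Lambda)$ and take the tetrahedron with vertices $(0,0,\pm h)$ and $(1,\pm\varepsilon,0)$. Its area vectors are $h(-\varepsilon,\pm1,0)$ and $\varepsilon(h,0,\pm1)$.

For $d=2$, put $h=1$ and take the triangle with vertices $(0,0)$ and $(1,\pm\varepsilon)$. Its area vectors are $(-\varepsilon,\pm1)$ and $(2\varepsilon,0)$.

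By (5), the first two components of $D_F$ are, in both cases,

$$
D_1=\varepsilon\,(\beta-\varphi_+-\varphi_-),\qquad D_2=\varphi_+-\varphi_-, \tag{8}
$$

where

$$
\varphi_\pm=\frac{h\,(\pm u_2-\varepsilon u_1)_+^2}{1+\varepsilon^2},\qquad
\beta(u)=\begin{cases}2(u_1)_+^2,&d=2,\\[4pt]\dfrac{h}{1+h^2}\big[(hu_1+u_3)_+^2+(hu_1-u_3)_+^2\big],&d=3.\end{cases}
$$

**The size.** Let $Z$ be the compact set of all pairs $(u,\ell)$ that satisfy (7), $|u|=1$ and $u_2=0$. We claim that, on $Z$, $\beta(u)=0$ implies $\ell_1<0$.

For $d=2$, $\beta(u)=0$ forces $u=-e_1$, so $\ell_1\le-a_0$. For $d=3$, it forces $|u_3|\le-hu_1\le h$. Then $u_1\le0$ and $u_1\ell_1\ge a_0-\Lambda h>0$, which proves the claim.

Thus $\beta$ has a positive lower bound $\beta_0$ on the compact set $Z\cap\{\ell_1\ge0\}$. With $\mu=\beta_0/(2\Lambda)$, we obtain

$$
\beta(u)-\mu\ell_1>0\quad\text{on }Z. \tag{9}
$$

Neither $\beta$ nor $\mu$ depends on $\varepsilon$. Dilate the simplex by the factor $r$ defined by $r^{d-1}=1/(\varepsilon\mu)$, and move its centroid to the origin. The dilation multiplies $D_F$ by $r^{d-1}$, and the translation leaves it unchanged. Hence

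$$
\mu\Phi_1=\beta-\varphi_+-\varphi_--\mu\ell_1,\qquad \varepsilon\mu\Phi_2=\varphi_+-\varphi_--\varepsilon\mu\ell_2. \tag{10}
$$

**Nonexistence.** Suppose that, along a sequence $\varepsilon\to0$, the simplex has an equilibrium orientation in some condition of $\mathcal C$. Pass to a subsequence on which $(u,\ell)$ converges to $(\bar u,\bar\ell)$.

By (10), $\Phi_1$ is bounded. By (6), so is $\Phi_2$. The second equation in (10) then gives $h\bar u_2|\bar u_2|=0$. So $(\bar u,\bar\ell)\in Z$ and $\varphi_\pm\to0$. The first equation in (10), together with (9), gives

$$
\mu\Phi_1\to\beta(\bar u)-\mu\bar\ell_1>0.
$$

This contradicts (6). Every sufficiently small $\varepsilon$ therefore yields the required body. ∎

### Proof of Proposition 1

We use (8) with $h=1$ and $\varepsilon=1/10$, multiplied by $r^2$. The bounds on $V$ mean that $\ell=\varepsilon\lambda r^2u$ with $0.1\le\lambda\le0.9$. It suffices to show that $\Phi_2=0$ implies $\Phi_1>0$.

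By symmetry, we may assume $u_2=\varepsilon y$ with $y\ge0$. The equation $\Phi_2=0$ gives

$$
(y-u_1)_+^2-(-y-u_1)_+^2=(1+\varepsilon^2)\lambda y\le y.
$$

If $y\ge1$, this implies $(y-1)^2\le y$. So $y<3$ in all cases, and

$$
(y-u_1)_+^2+(-y-u_1)_+^2\le y+2(1-y)_+^2\le3.
$$

Put $t=\sqrt{u_1^2+u_3^2}$. The two bounds above yield

$$
t^2\ge0.91,\qquad \frac{\Phi_1}{\varepsilon r^2}\ge\beta-\lambda u_1-0.03,
$$

where $\beta=\frac12[(u_1+u_3)_+^2+(u_1-u_3)_+^2]$. We distinguish four cases.

- If $u_1\ge|u_3|$, then $\beta=t^2$, so $\beta-\lambda u_1\ge t(t-0.9)>0.04$.
- If $0\le u_1\le|u_3|$, then $\beta=t^2/2+u_1|u_3|$, so $\beta-\lambda u_1\ge0.45+u_1^2-0.9u_1>0.2$.
- If $-\frac12\le u_1\le0$, then $|u_3|>0.8$, so $\beta-\lambda u_1\ge\beta\ge0.045$.
- If $u_1\le-\frac12$, then $\beta-\lambda u_1\ge0.05$.

In each case, $\Phi_1>0$. ∎

### Proof of Theorem 3

The body will be a large thin plate with bevelled edges. Its large faces rule out every orientation that is not nearly edgewise, and its bevels rule out the rest.

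**The cone.** By (D2), some twist of $W^*$ has a nonzero angular part. The relative interior of $W^*$ is dense in $W^*$, so it contains a twist $\xi=(\nu,\omega)$ with $\omega\ne0$. By (D1), there is a twist $\zeta$, independent of $\xi$, such that $\xi\pm\zeta\in W^*$. Every equilibrium orientation then satisfies

$$
|\langle\zeta,\Phi\rangle|\le\langle\xi,\Phi\rangle. \tag{11}
$$

**The position of the plate.** We first find a point $x$ at which the vectors $\xi(x)$ and $\zeta(x)$ are independent. Take $x_0$ with $\xi(x_0)\ne0$. If $x_0$ does not qualify, then $\zeta(x_0)=t\,\xi(x_0)$ for some $t$. The nonzero field $\zeta'=\zeta-t\xi$ vanishes at $x_0$, so $\zeta'(x_0+y)=\omega'\times y$ with $\omega'\ne0$. These values fill a plane, so we can choose $y$ with $\omega'\times y$ independent of $\xi(x_0)$. Then $x=x_0+sy$ qualifies for small $s>0$.

Next, choose a unit vector $e\in\mathbb R^d$ orthogonal to $\xi(x)$ but not to $\zeta(x)$. We may also require $e\times\omega\ne0$. This is automatic for $d=2$, and it excludes at most two of infinitely many choices for $d=3$.

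Put $c=x-(x\cdot e)e$. The component along $e$ of a rigid velocity field is constant on lines parallel to $e$. Therefore

$$
c\cdot e=0,\qquad \xi(c)\cdot e=0,\qquad \zeta(c)\cdot e\ne0. \tag{12}
$$

The vector $e\times\omega$ is nonzero and lies in $e^\perp\subset\mathbb R^d$. So $e^\perp$ has an orthonormal basis $b_1,\dots,b_{d-1}$ such that, for some $\kappa>0$,

$$
(\omega\times b_i)\cdot e=b_i\cdot(e\times\omega)=\kappa\qquad(i<d). \tag{13}
$$

**The shape.** For small $\varepsilon>0$, put $L=\varepsilon^{-2}$ and define

$$
p_i=Lb_i\quad(i<d),\qquad p_d=\varepsilon\Big(e+\sum_{i<d}b_i\Big),\qquad B=\Big\{c+\sum_{i=1}^dt_ip_i:\ |t_i|\le1\Big\}.
$$

Since $c\cdot e=0$, the origin is interior to $B$ as soon as $L>|c|$.

The faces of $B$ have centroids $c\pm p_i$, outward normals $\pm n_i$ and areas $A_i$. With $A=(2L)^{d-1}$, these are given by

$$
n_d=e,\quad A_d=A,\qquad n_i=\frac{b_i-e}{\sqrt2},\quad A_i=\frac{\sqrt2\,\varepsilon A}{L}\quad(i<d).
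$$

Write $s_i=u\cdot n_i$. Summing (5) over opposite faces gives

$$
\langle\xi,D(u)\rangle=\sum_{i=1}^dA_i\Big[s_i|s_i|\;\xi(c)\cdot n_i+s_i^2\,(\omega\times p_i)\cdot n_i\Big], \tag{14}
$$

and the analogous formula holds for $\zeta$. By (13),

$$
A_i(\omega\times p_i)\cdot n_i=-\varepsilon A\kappa\quad(i<d),\qquad A_d(\omega\times p_d)\cdot n_d=(d-1)\,\varepsilon A\kappa.
$$

The vector $\ell$ is bounded over $\mathcal C$. Both $1/L$ and $1/(\varepsilon A)$ are $O(\varepsilon)$. Hence (4), (12) and (14) give, uniformly over $\mathcal C$ and over all orientations,

$$
\frac{\langle\xi,\Phi\rangle}{\varepsilon A}=\kappa\sum_{i<d}(s_d^2-s_i^2)+O(\varepsilon),\qquad
\frac{\langle\zeta,\Phi\rangle}{A}=s_d|s_d|\;\zeta(c)\cdot e+O(\varepsilon). \tag{15}
$$

**Nonexistence.** At an equilibrium orientation, (11), (12) and (15) force $s_d^2=O(\varepsilon)$. For $i<d$, we have $s_i=(u\cdot b_i-s_d)/\sqrt2$. Since $|u|=1$, it follows that $\sum_{i<d}s_i^2=\frac12+O(\sqrt\varepsilon)$. The first formula in (15) becomes

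$$
\frac{\langle\xi,\Phi\rangle}{\varepsilon A}=-\frac\kappa2+O(\sqrt\varepsilon).
$$

This is negative for small $\varepsilon$, which contradicts (11). ∎

### Proof of Corollary 1

The first row follows from Theorem 1, and the second from Lemma 1 and Theorem 2. Theorem 3 gives the third row, except when $W$ is exactly the space of pure moments. In that case, an equilibrium requires $D_F(u)=\ell$, which is impossible for a sufficiently large ball.

Reversible actuators generate a subspace. It contains a hyperplane exactly when its dimension is at least $N-1$.

If at most $N-1$ one-sided actuators generated a cone containing a hyperplane, their wrenches would be linearly independent. Their cone would then contain no line, a contradiction. Conversely, $N-1$ independent wrenches and the negative of their sum generate a hyperplane. ∎

### Proof of Theorem 4

Under a dilation by $r$, the force $D_F$ and the vector $\ell$ at terminal speed are both multiplied by $r^2$. It therefore suffices to treat the unit ball.

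The force $D_F$ depends only on the surface area measure of $B$, which is the distribution of its normals on $S^2$. Working with this measure is an established method in Newton's resistance problem [12]. Differential relations among Newtonian force components are also classical, see [13]. We use two published results.

- **Minkowski's theorem and its continuity** [10, Secs. 8.2 and 8.5]. A finite positive measure on $S^2$ with zero barycenter, not concentrated on a great circle, is the surface area measure of a convex body, unique up to translation. If such measures converge weakly to that of a convex body with interior points, then suitable translates of the bodies converge to it in Hausdorff distance.
- **The Funk–Hecke formula** [14, Sec. 3.4]. Let $\sigma$ be the area on $S^2$, let $Y$ be a homogeneous harmonic cubic, and let $\psi$ be continuous. For unit $u$,

$$
\int\psi(u\cdot n)\,Y(n)\,d\sigma(n)=\pi\,Y(u)\int_{-1}^1\psi(s)(5s^3-3s)\,ds.
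$$

Take the harmonic cubic $Y(x)=x_1(x_1^2-4x_2^2+x_3^2)$. Put $k=4\pi p/105$ and $b=16k/(p+q)$, and consider the measure

$$
S_\varepsilon=(1+\varepsilon Y)\,\sigma+\varepsilon b\,(\delta_{e_2}+\delta_{-e_2}).
$$

For small $\varepsilon>0$, the density $1+\varepsilon Y$ is positive. The barycenter is zero, because $Y$ is orthogonal to linear functions on the sphere. So $S_\varepsilon$ defines convex bodies $B_\varepsilon$ that converge to the unit ball. They contain the origin in their interior when $\varepsilon$ is small.

The Funk–Hecke formula gives

$$
\int(u\cdot n)_+\,Y\,d\sigma=0,\qquad \frac13\int(u\cdot n)_+^3\,Y\,d\sigma=\frac{4\pi}{105}\,Y(u).
$$

By homogeneity, the second identity holds on all of $\mathbb R^3$. Taking its gradient yields $p\int(u\cdot n)_+^2\,n\,Y\,d\sigma=k\nabla Y(u)$. The uniform measure $\sigma$ contributes $c_0u$ to $D_F$, where $c_0=\pi(p/2+q)$. Adding the two point masses, we obtain

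$$
D_F(u)=c_0u+\varepsilon\Big[k\nabla Y(u)+b\,|u_2|\,(p\,u_2e_2+q\,u)\Big].
$$

In vertical descent at the terminal speed of the ball, $\ell=c_0u$. Therefore

$$
\Phi_1=\varepsilon\Big[k\,(3u_1^2-4u_2^2+u_3^2)+bq\,|u_2|\,u_1\Big],\qquad \Phi_2=8\varepsilon k\,u_2\,(2|u_2|-u_1).
$$

An equilibrium requires $\Phi_1=\Phi_2=0$. The equation $\Phi_2=0$ leaves two cases.

- If $u_2=0$, then $\Phi_1=\varepsilon k(3u_1^2+u_3^2)>0$.
- If $u_1=2|u_2|>0$, then $\Phi_1\ge\varepsilon k(8u_2^2+u_3^2)>0$.

Hence $B_\varepsilon$ has no equilibrium orientation. ∎
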